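# The Glass–Pasternack Theorem Requires Equal Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1978 Glass and Pasternack proved that if the Boolean logic of a gene network has an attracting cycle, then the associated differential equation either spirals into a point or has a single stable limit cycle. Their theorem assumes that all genes decay at the same rate, and later extensions replace this with an alignment condition on the production rates. We determine exactly which decay rates allow the conclusion without such a condition. With three or more genes, it holds for all networks if and only if the rates are equal. Moreover, given any two distinct rates, however close, the switching times along one Boolean cycle can approximate the iteration of any smooth map. This yields robust chaos and arbitrarily many coexisting limit cycles. We also prove the theorem for arbitrary rates and nonlinear decay under a monotonicity condition weaker than alignment. The starting point is the change of variables that Schoenbauer, Moro, Lew and Howard used to reduce custom gradient estimators to the straight-through estimator.

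## 1 Introduction

**Predicting oscillations from logic.** The logic of a gene network is usually much better known than its kinetic constants. Glass networks [2] model this situation: each gene has a continuous level, and the other genes see only whether that level is above a threshold. The Glass–Pasternack theorem [3] is the basic result that reads continuous oscillations off the logic.

**The theorem assumes equal decay rates.** Real gene products decay at very different rates. Snoussi [4] and Farcot and Gouzé [5, 6] removed the assumption for special networks. To our knowledge, it has remained open for which unequal rates the theorem holds in general.

**Quantized training has the same structure.** In quantization-aware training, a latent weight influences the others only through its quantized value. Its speed is multiplied by a gradient estimator $\hat Q'$ that depends on its own position. Schoenbauer et al. [1] showed that the "mirror" map $M(w)\propto\int^w ds/\hat Q'(s)$ removes this multiplier and preserves the times at which thresholds are crossed, up to discretization error. A gene heading for its threshold also moves at a positive speed that depends only on its own level. We apply the same map to each gene and study the resulting recursion for the crossing times.

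**This paper contributes the following.**

1. A classification of the decay rates for which the Glass–Pasternack theorem holds (Theorem 5.1).
2. A proof that any two distinct rates allow arbitrary dynamics inside a single Boolean cycle (Theorem 5.2 and Corollary 5.3).
3. An extension of the theorem to nonlinear decay when drives are monotone, and an exact criterion for the existence of a periodic orbit with no condition on the drives (Theorem 5.4).

**Value for modelers:** A cycle in the logic fixes the order in which genes switch. Theorem 5.4 gives a condition, independent of the decay laws, under which it also fixes the rhythm.

## 2 Background and Related Work

**The model.** Put every threshold at $0$ and let $Q(x)=(\operatorname{sign}x_1,\dots,\operatorname{sign}x_N)$. We study
$$\dot x_i=F_i(Q(x))-D_i(x_i),\qquad i=1,\dots,N. \tag{1}$$
We call $F_i$ the *drive*. The *decay law* $D_i$ is $C^1$, with $D_i(0)=0$ and $D_i'>0$, and its range contains all values of $F_i$. A *Glass network* has $D_i(x)=\gamma_ix$, with *rates* $\gamma_i>0$.

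The network has *no self-input* if $F_i(s)$ does not depend on $s_i$. It is *additive* if $F(s)=Ws$ for a matrix $W$ with zero diagonal. Additive Glass networks are Hopfield networks at infinite gain [10].

**Equal rates.** When the rates agree, the return map along a cycle is fractional linear and Perron–Frobenius theory applies [3, 7]. Chaos is possible, but it requires trajectories that choose between different cycles of Boolean states [7, 8].

**Unequal rates.** Snoussi [4] proved that periodic orbits exist in negative feedback loops. Farcot and Gouzé [5, 6] proved uniqueness and stability under *alignment*, which requires the drive vectors of consecutive states to differ in at most one coordinate. Their results also allow several thresholds per gene, which we do not treat.

The closest negative result we know is a computer-assisted horseshoe for three genes with unequal rates, due to Li and Yang [9]. It concerns particular parameter values, whereas our results cover every nonconstant rate vector.

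**Borrowed tools.** Besides [1], coordinates that measure time to a threshold appear in the theory of pulse-coupled oscillators [11]. Our positive result uses the monotone, sublinear map arguments of Krasnosel'skii [12], in the spirit of [5]. Embedding arbitrary dynamics in a class of models goes back to Smale [13], and is known for recurrent networks with smooth activations [14]. Log-sum-exp expressions are used as universal approximators in [15].

## 3 Terminology for Cyclic Attractors

In a state $s\in\{\pm1\}^N$, gene $i$ is *holding* if $s_iF_i(s)>0$ and *exiting* if $s_iF_i(s)<0$. A holding gene cannot reach its threshold. An exiting gene reaches it in finite time.

**Cyclic attractors.** A *cyclic attractor* is a cycle of $L\ge4$ distinct states $s^1,\dots,s^L$ such that:

- in each state one gene is exiting and all the others are holding;
- flipping the exiting gene gives the next state;
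- every gene flips somewhere on the cycle.

We extend the indices periodically. *Stage* $n$ is the time spent in $s^n$, and $\tau_n$ is its duration. A *turn* consists of $L$ stages. Consecutive stages have different exiting genes, so trajectories cross the thresholds transversally, one at a time.

**The return map.** The *wall* is the boundary through which trajectories enter $s^1$. Its coordinates are the levels $y_i=|x_i|$ of the $N-1$ genes that have not just flipped. One turn defines a return map $R$ on $(0,\infty)^{N-1}$.

**The Glass–Pasternack alternative.** We say that *the alternative holds* if one of the following is true:

- $R^m(y)\to0$ for every $y$;
- $R$ has an asymptotically stable fixed point in $(0,\infty)^{N-1}$ that attracts every $y$.

## 4 Intuition

**The bucket relay story.** Several people stand in a circle with leaky buckets. One person drains a bucket while the others fill theirs. When it is empty, the next person starts draining and all the taps are reset. A spectator always sees the same order of events. The question is whether the rhythm settles down.

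**Each bucket has its own mirror.** Relabel each water level by the time needed to drain it. On this scale every draining bucket falls at unit speed, like a weight trained with the straight-through estimator. For leak rate $\gamma$, and in suitable units, the level $y$ gets the label $\gamma^{-1}\log(1+y)$. If the taps are only ever turned up during a filling, relative errors in these labels shrink, and the rhythm settles.

**Two different mirrors compute a power.** Suppose a slowly leaking bucket holds a large amount $y$. It drains in time about $\gamma_-^{-1}\log y$. Meanwhile a quickly leaking bucket, with its tap nearly closed, shrinks by the factor $y^{-\gamma_+/\gamma_-}$. With equal rates this is division by $y$, which does not amplify relative errors. With unequal rates it does amplify them. Filling a bucket over several stages computes a sum, and sums and powers are enough to approximate any map.

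## 5 Main Results

### 5.1 Definitions and Notation

**The mirror.** Let gene $i$ exit in stage $n$. Put $c_n=|F_i(s^n)|$ and $d_n(y)=s_i^nD_i(s_i^ny)$. Its level satisfies $\dot y=-(c_n+d_n(y))$. We treat this speed as a gradient estimator and, following [1], define
$$M_n(y)=\int_0^y\frac{d\sigma}{c_n+d_n(\sigma)}. \tag{2}$$
Then $u=M_n(y)$ satisfies $\dot u=-1$ during stage $n$. So $\tau_n$ is the value of $u$ at the start of that stage.

**The skeleton.** Deleting the decay gives the straight-through system $\dot x=F(Q(x))$, which we call the *skeleton*. Its return map is a matrix $A$ with positive entries (Appendix A). Let $\kappa$ be the Perron eigenvalue of $A$. It depends only on the drives.

**The ring.** The *ring* is the cycle of length $2N$ that starts at $(-1,\dots,-1)$ and flips the genes in the order $1,\dots,N,1,\dots,N$. An additive network is symmetric under $x\mapsto-x$. Following the ring for $N$ stages and then negating therefore gives a *half-turn map* $H$ of the wall, with $R=H\circ H$.

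All $C^1$ distances use the maximum norm and its induced operator norm.

### 5.2 Theorem Statements

Contribution 1 is the following classification.

**Theorem 5.1.** *Fix $N\ge2$ and positive rates $\gamma_1,\dots,\gamma_N$. The alternative holds for every cyclic attractor of every Glass network with these rates if and only if $N=2$ or all the rates are equal.*

*In every other case, some network with these rates has a cyclic attractor containing a linearly unstable periodic orbit. This network can be chosen without self-input if $N\ge4$, or if $N=3$ and $\max_i\gamma_i>2\min_i\gamma_i$.*

The proof is in Appendix C. The equal-rate direction is the theorem of Glass and Pasternack. Contribution 2 describes how far the failure extends.

**Theorem 5.2.** *Fix $0<\gamma_-<\gamma_+$. Let $g:\mathbb R^d\to\mathbb R^d$ be $C^1$, let $\Omega\subset\mathbb R^d$ be compact, and let $\varepsilon>0$. For some $N$, there is an additive Glass network on $N$ genes with the following properties.*

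1. *Every rate is $\gamma_-$ or $\gamma_+$.* **(Two rates)**
2. *The ring is a cyclic attractor.* **(One Boolean cycle)**
3. *An open subset of the wall has smooth coordinates $(v,q)\in\mathbb R^d\times\mathbb R^{N-1-d}$ in which $H$ is within $\varepsilon$ of $(v,q)\mapsto(g(v),0)$, in $C^1$ on $\Omega\times[-1,1]^{N-1-d}$.* **(Arbitrary timing)**

**Corollary 5.3.** *For any $0<\gamma_-<\gamma_+$, each of the following occurs in the ring attractor of some additive network with only these rates.*

1. *There are at least $k$ stable limit cycles, for any prescribed $k$.*
2. *There is a nonempty compact set $U$ with $H(U)\subset\operatorname{int}U$, and a constant $c>0$, such that $\|DH^m\|\ge c(3/2)^m$ everywhere on $U$ for all $m$.*

*Both properties survive small changes to the rates and to the off-diagonal entries of $W$. They also survive replacing $\operatorname{sign}x$ by $\tanh\beta x$ for large $\beta$.*

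The proofs are in Appendices D and E. Contribution 3 identifies what remains true for all decay laws.

**Theorem 5.4.** *Consider any cyclic attractor of (1).*

1. *If $\kappa\le1$, then $R^m(y)\to0$ for all $y$.*
2. *If $\kappa>1$, then $R$ has a fixed point in $(0,\infty)^{N-1}$.*
3. *Suppose that for each gene $i$, the drive $|F_i(s^k)|$ is nondecreasing in $k$ along every run of consecutive stages in which $i$ is holding* **(monotone drives)**. *Then the alternative holds.*

The proof is in Appendix A.

### 5.3 On the Assumptions and Scope of the Theorems

**Monotone drives include aligned drives:** At each change of stage, the drive of the newly exiting gene changes sign. Under alignment no other drive can change, so the holding drives are constant. For one threshold per gene, Theorem 5.4 therefore weakens the hypothesis of [5, 6] and also removes the need for linear decay.

**The chaos is attracting:** In Corollary 5.3, every orbit in an open set has a positive Lyapunov exponent. All these orbits produce the same periodic sequence of Boolean states.

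**The examples are not small in every sense:** Their drives span many orders of magnitude, and we give no bound on $N$ in Theorem 5.2. We make no claim about how often such drives occur in cells.

**One restricted case is not decided:** Theorem 5.1 is complete when self-input is allowed. If self-input is forbidden, it leaves open the case of three genes with $1<\max\gamma_i/\min\gamma_i\le2$.

## 6 Implications

**For modelers.** Whether a cyclic attractor contains a periodic orbit can be decided from the skeleton, without measuring any decay law. Uniqueness and stability are equally insensitive to decay when the drives are monotone. They can fail only if some gene's drive weakens while that gene is still holding.

**For researchers.** Beyond three genes, no bound on the ratio of the rates can replace their equality, even without self-input. Any further extension of the theorem must also restrict the network.

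**Why are equal rates special?** With equal rates, one change of clock turns the whole network into its skeleton, as recalled in Appendix C. With unequal rates, each exiting gene can still be straightened by its own mirror. The mismatch between two mirrors is the source of every counterexample above.

## Appendix A. Proof of Theorem 5.4

**Comparison with the skeleton.** Let gene $i$ exit in stage $n$. The stage lasts $M_n(y_i)\le y_i/c_n$. A holding gene $j$ grows at speed at most $p_j=|F_j(s^n)|$, so its new level satisfies
$$y_j^{\rm new}\le y_j+p_jy_i/c_n. \tag{3}$$
The inequality is strict if $y_i>0$. The right side is the stage map of the skeleton. It is also the linearization of the true stage map at $0$. If we allow stages of duration zero, $R$ extends continuously to the closed orthant, and $R(y)=Ay+o(\|y\|)$.

Take $y\ge0$ with $y\ne0$. Stages of duration zero change no level, and every gene exits during a turn, so some stage has positive duration. After that stage, every level is positive except that of the gene that just flipped. All later stages therefore have positive duration. The same argument applies to the skeleton, so $A$ has positive entries. Composing (3) gives
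$$0<R(y)<Ay\quad\text{in every coordinate.} \tag{4}$$

After its first flip, gene $i$ satisfies $|x_i|\le\max_s|D_i^{-1}(F_i(s))|$. Hence $R$ has bounded image. Let $\ell>0$ be a left Perron eigenvector of $A$.

**Part 1.** If $\kappa\le1$, then (4) gives $\ell\cdot R(y)<\ell\cdot y$ for $y\ne0$. The sequence $\ell\cdot R^m(y)$ therefore converges. Every limit point $y^*$ of the orbit satisfies $\ell\cdot R(y^*)=\ell\cdot y^*$, so $y^*=0$.

**Part 2.** If $\kappa>1$, choose $\delta>0$ so small that $\ell\cdot R(y)>\delta$ whenever $y\ge0$ and $\ell\cdot y=\delta$. Choose $C\ge\max(\delta,\sup\ell\cdot R)$. The continuous map
$$y\mapsto R(y)\max\{1,\ \delta/(\ell\cdot R(y))\}$$
sends the compact convex set $\{y\ge0:\delta\le\ell\cdot y\le C\}$ into itself. By Brouwer's theorem it has a fixed point $y$. If $\ell\cdot R(y)<\delta$, then $\ell\cdot y=\delta$, which contradicts the choice of $\delta$. So $R(y)=y$, and $y>0$ by (4).

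**Part 3.** By Part 1 we may assume $\kappa>1$. Suppose the gene that exits in stage $n$ has been holding in stages $a,\dots,n-1$ since its previous flip, with drives $p_a\le\dots\le p_{n-1}$. Its mirrored level $u=M_n(y)$ starts at $0$. During stage $k$ it satisfies
$$\dot u=r_k(u):=\frac{p_k-d_n(M_n^{-1}(u))}{c_n+d_n(M_n^{-1}(u))}.$$
We have $r_k'<0$, $r_a(0)>0$ and $r_{k+1}\ge r_k$. The velocity of a scalar autonomous equation keeps its sign, and here it can only jump upward between stages. So $\dot u>0$ throughout.

Let $u_k$ be the value at the end of stage $k$, with $u_{a-1}=0$. Then $\tau_n=u_{n-1}$ is a $C^1$ function of $\tau_a,\dots,\tau_{n-1}$, and
$$\frac{\partial\tau_n}{\partial\tau_k}=r_k(u_k)J_k.$$
Here $J_k$ is the derivative of the flow through stages $k+1,\dots,n-1$ with respect to its initial value. It lies in $(0,1]$ because every $r_j'$ is negative.

Within stage $k$ the velocity strictly decreases, so $\tau_kr_k(u_k)<u_k-u_{k-1}$. Summing over $k$ gives
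$$\sum_{k=a}^{n-1}\left|\frac{\partial\log\tau_n}{\partial\log\tau_k}\right|<1. \tag{5}$$

Let $\Theta:\mathbb R^L\to\mathbb R^L$ send the log-durations of one turn to those of the next. By (5) and induction along the turn, $\|D\Theta\|<1$ everywhere. Part 2 supplies a fixed point of $\Theta$. By compactness, $\Theta$ is a uniform contraction on each closed ball centered there. This fixed point is therefore asymptotically stable and globally attracting.

The durations of the first turn depend continuously on the initial wall point. The wall point at the end of a turn is a continuous function of that turn's durations, because every gene passes through $0$ during the turn. Stability and global attraction therefore transfer to $R$. ∎

## Appendix B. A General Limit Theorem for the Ring

Both negative theorems follow from Theorem B.1 below. Throughout this appendix $N\ge3$ and the decay is linear.

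**The duration recursion.** On the ring, gene $n\bmod N$ exits in stage $n$. Write $\gamma_n$ and $F_n$ for its rate and drive. It holds during the stages $k=n-N+1,\dots,n-1$. For these $k$, put $\varphi_{nk}=|F_n(s^k)|/c_n$ and
$$B_{nk}(\tau)=(1-e^{-\gamma_n\tau_k})\exp\Big(-\gamma_n\sum_{k<j<n}\tau_j\Big).$$
Solving the linear equation from level $0$ shows that the gene begins stage $n$ at level $(c_n/\gamma_n)\sum_k\varphi_{nk}B_{nk}$. The mirror (2) is $M_n(y)=\gamma_n^{-1}\log(1+\gamma_ny/c_n)$. Hence
$$e^{\gamma_n\tau_n}-1=\sum_{k=n-N+1}^{n-1}\varphi_{nk}B_{nk}(\tau). \tag{6}$$
A star will denote the first index, as in $\varphi_n^*=\varphi_{n,n-N+1}$.

**Which coefficients can occur.** Every positive array $\varphi$ that is $2N$-periodic under shifting both indices comes from a network with the ring as a cyclic attractor. Indeed, the ring prescribes only the signs of the numbers $F_i(s^k)$, and their magnitudes are free. We need two refinements.

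**(R1)** *If $\varphi_n^*\varphi_{n+N}^*=1$ for all $n$, the network can be chosen without self-input.*

Choose $c_n$ and $c_{n+N}$ with $c_n/c_{n+N}=\varphi_{n+N}^*$. Then $F_n(s^n)=F_n(s^{n+1})$ for all $n$. Only consecutive states of the ring differ in exactly one coordinate. So each $F_i$ extends to a function that is independent of $s_i$.

**(R2)** *If $\varphi$ is $N$-periodic and every $\varphi_n^*$ equals $1$, the network can be chosen additive.*

Take all $c_n=1$. Then $s^{n+N}=-s^n$ and $F(s^{n+N})=-F(s^n)$. The vectors $s^1,\dots,s^N$ form a basis, so some matrix $W$ satisfies $Ws^n=F(s^n)$ for all $n$. Its diagonal vanishes because $2W_{ii}=F_i(s^{i+1})-F_i(s^i)=0$.

**Durations are coordinates.** Consider the wall at the end of stage $0$. For $-N+1\le k\le-1$, take the gene that flipped at the end of stage $k$. Its level depends only on $\tau_{k+1},\dots,\tau_0$ and has positive derivative in $\tau_{k+1}$. The map from $(\tau_{-N+2},\dots,\tau_0)\in(0,\infty)^{N-1}$ to the wall is thus triangular, and is a diffeomorphism onto an open set.

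In these coordinates $R$ consists of $2N$ steps of (6). For an additive network, $H$ consists of $N$ steps.

**Programs.** A *program* labels each stage *short* or *long*. It also gives weights $w_{nk}\ge0$ for $n-N<k<n$, with at least one positive weight for each $n$. The labels and weights are $2N$-periodic. The program defines the recursion
$$z_n=\log\sum_kw_{nk}\exp\Big(\zeta_k-\sum_{\substack{k<j<n\\ j\text{ long}}}\frac{\gamma_n}{\gamma_j}z_j\Big),\qquad
\zeta_k=\begin{cases}z_k,&k\text{ short},\\0,&k\text{ long}.\end{cases} \tag{7}$$
We say that stage $n$ *reads* stage $k$ if $w_{nk}=1$ and its other weights vanish.

**Theorem B.1.** *For any rates and any program, there are ring networks indexed by $\lambda$, and smooth changes of variable $\tau_n\leftrightarrow z_n\in\mathbb R$, under which (6) converges to (7) in $C^1$ on compact sets as $\lambda\to\infty$. Moreover:*

1. *Suppose $w_n^*w_{n+N}^*=0$ for all $n$. Suppose also that either two different genes exit in long stages, or stage $1$ is the only long stage of the turn. Then the networks can be chosen without self-input.*
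2. *Suppose the program is $N$-periodic, every $w_n^*$ is zero, and two different genes exit in long stages. Then the networks can be chosen additive.*

*Proof.* Choose reference durations $\bar\tau_n=\lambda$ for long stages and $\bar\tau_n=1/\lambda$ for short stages. If stage $1$ is the only long stage, make the exception $\bar\tau_{N+1}=\lambda^{-3}$. Put $\bar y_n=e^{\gamma_n\bar\tau_n}-1$, and define $z_n$ by
$$\tau_n=\gamma_n^{-1}\log(1+\bar y_ne^{z_n}).$$
Take positive periodic weights $w_{nk}^\lambda\to w_{nk}$ and set $\varphi_{nk}=w_{nk}^\lambda\bar y_n/B_{nk}(\bar\tau)$. Then (6) becomes
$$e^{z_n}=\sum_kw_{nk}^\lambda\,\frac{B_{nk}(\tau)}{B_{nk}(\bar\tau)}.$$

Each ratio is a product of factors of two kinds. Their limits are as follows.

| Factor | $j$ short ($\bar y_j\to0$) | $j$ long ($\bar y_j\to\infty$) |
|---|---|---|
| $(1-e^{-\gamma_n\tau_j})/(1-e^{-\gamma_n\bar\tau_j})$ | $e^{z_j}$ | $1$ |
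| $e^{-\gamma_n(\tau_j-\bar\tau_j)}$ | $1$ | $e^{-\gamma_nz_j/\gamma_j}$ |

These limits follow from $e^{-\gamma_n\tau_j}=(1+\bar y_je^{z_j})^{-\gamma_n/\gamma_j}$. They hold locally uniformly on the strip $|\operatorname{Im}z_j|<1$, where the factors are analytic, so the derivatives converge too. For real arguments the limiting sum is positive. Taking logarithms proves the convergence.

For part 1, the condition in (R1) reads
$$w_n^{\lambda*}\,w_{n+N}^{\lambda*}=K_n:=\frac{B_n^*(\bar\tau)\,B_{n+N}^*(\bar\tau)}{\bar y_n\,\bar y_{n+N}}. \tag{8}$$
We claim that $K_n\to0$. Both numerator factors are at most $1$, and both denominator factors are at least $\gamma_n\lambda^{-3}$.

First suppose that some long stage $j$ has $j\not\equiv n+1\pmod N$. If $j\equiv n$, one denominator factor equals $e^{\gamma_n\lambda}-1$. Otherwise one numerator factor is at most $e^{-\gamma_n\lambda}$. In both cases $K_n=O(\lambda^6e^{-\gamma_n\lambda})$.

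Under our hypotheses, the only other case is that stage $1$ is the only long stage and $n\equiv0\pmod N$. Then
$$K_n\le\frac{\gamma_n\bar\tau_{N+1}}{\gamma_n^2\,\bar\tau_N\bar\tau_{2N}}=\frac1{\gamma_n\lambda}.$$
This proves the claim.

We can now satisfy (8) while keeping $w^\lambda\to w$. If one of $w_n^*,w_{n+N}^*$ is positive, keep it fixed and solve (8) for the other. If both vanish, set both to $\sqrt{K_n}$. Part 1 follows from (R1).

For part 2, make all choices $N$-periodic. Then $w_n^{\lambda*}=\sqrt{K_n}=B_n^*(\bar\tau)/\bar y_n$. So $\varphi_n^*=1$, and (R2) applies. ∎

Convergence in $C^1$ on compact sets is preserved by finite compositions. It therefore also holds for $R$ and $H$.

## Appendix C. Proof of Theorem 5.1

**Two genes.** The cycle is a square and each holding run has one stage. Theorem 5.4(3) applies.

**Equal rates.** We include the argument of [3] to show that it covers self-input. By Theorem 5.4(1), assume $\kappa>1$. Set $X=e^{\gamma t}x$ and $T=(e^{\gamma t}-1)/\gamma$. Then $dX/dT=F(Q(X))$, which is the skeleton. One turn of the skeleton takes time $b\cdot y$ for some vector $b>0$. Hence
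$$R^m(y)=\frac{A^my}{1+\gamma\sum_{k<m}b\cdot A^ky}\ \longrightarrow\ \frac{(\kappa-1)\,e}{\gamma\,b\cdot e},$$
where $e>0$ is a right Perron eigenvector. By the Perron–Frobenius theorem the convergence is locally uniform. The limit is therefore an asymptotically stable fixed point that attracts every $y$.

**Unequal rates with $N\ge3$.** Number the genes so that $\gamma_1$ is smallest and $\gamma_2$ is largest, and put $\rho=\gamma_2/\gamma_1>1$. We use three programs.

*(a) $N\ge4$.* Only stage $1$ is long. Stages $1,2,3,4$ read stages $-1,0,2,1$ respectively. For $5\le n\le2N$, stage $n$ reads $n-2$. Then (7) gives
$$z_1=z_{-1},\qquad z_2=z_3=z_0-\rho z_{-1},\qquad z_4=0.$$
So $(z_{2N-1},z_{2N})=(z_0-\rho z_{-1},\,0)$. The limiting return map is linear and depends only on $(z_{-1},z_0)$. Its only nonzero eigenvalue is $-\rho$. A starred weight is nonzero only when $N=4$ and $n=4$. Theorem B.1(1) therefore gives networks without self-input.

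*(b) $N=3$ and $\rho>2$.* Only stage $1$ is long. Stages $1$ and $2$ read stage $0$. For $3\le n\le6$, stage $n$ reads $n-1$. Then $z_6=z_2=(1-\rho)z_0$, and the only nonzero eigenvalue is $1-\rho<-1$. The only nonzero starred weight is $w_2^*$, so Theorem B.1(1) applies again.

*(c) $N=3$, with self-input allowed.* Stages $1$ and $4$ are long, and every stage $n$ reads $n-2$. Then $(z_2,z_3)=(z_0-\rho z_{-1},\,0)$, and the second half of the turn repeats this. The only nonzero eigenvalue is $\rho^2$.

In each case the limiting return map has a hyperbolic fixed point at $z=0$, with an eigenvalue of modulus greater than $1$. Such a fixed point persists under small $C^1$ perturbations. By Theorem B.1, for large $\lambda$ the map $R$ has a linearly unstable fixed point in the open wall. This contradicts both branches of the alternative. ∎

## Appendix D. Proof of Theorem 5.2

Put $\theta=1-\gamma_-/\gamma_+\in(0,1)$. Let $\Lambda$ be the additive group generated by $\theta,\theta^2,\dots$. It contains arbitrarily small positive numbers, so it is dense in $\mathbb R$.

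**Approximating $g$.** We use [16, Theorem 4.1]: if $\sigma\in C^1(\mathbb R)$ is not a polynomial, then the span of the functions $\sigma(b\cdot v+c)$ is dense in $C^1(\mathbb R^d)$, for uniform convergence of values and first derivatives on compact sets. Take $\sigma(t)=\log(1+e^t)$. We obtain a finite sum
$$g_0(v)=\sum_la_l\,\sigma(b_l\cdot v+c_l),\qquad a_l,b_l\in\mathbb R^d,$$
whose $C^1$ distance from $g$ on $\Omega$ is less than $\varepsilon/3$. After a small perturbation, all entries of $a_l$ and $b_l$ lie in $\Lambda$.

**Rows and registers.** We build an $N$-periodic program from consecutive *rows*. A row consists of one *control stage* followed by $m+1$ short stages, called *registers* $0,\dots,m$. Here $m=2d+3$. Write $Z_i$ for the value of $z$ in register $i$, and call $v_i=Z_i-Z_0$ its *content*. Each stage puts weight only on registers of the preceding row. We use two kinds of row.

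*Sum rows.* All rates are $\gamma_+$. The control stage is short and reads any register. Register $0$ reads register $0$. No long stage intervenes, so (7) gives
$$Z_i\leftarrow\log\sum_jw_{ij}e^{Z_j}.$$
A sum row can therefore copy a content, clear it, add a constant to it, or apply $\sigma$ to it. For the last operation, use $Z_i\leftarrow\log(e^{Z_0}+e^{Z_i})$.

*Power rows $P(p,I)$.* The control stage is long, has rate $\gamma_+$, and reads register $p$. Each register reads its predecessor with the same number. Registers in $I$ have rate $\gamma_-$ and the others have rate $\gamma_+$. Now (7) gives
$$Z_i\leftarrow Z_i-Z_p+\theta Z_p\,\mathbf 1\{i\in I\}.$$

**Linear arithmetic.** The row $P(0,\emptyset)$ sets $Z_0=0$ and preserves all contents. Fix $i\ne0$. Following that row by $P(p,\{i\})$ performs $v_i\leftarrow v_i+\theta v_p$. Following it instead by $P(p,\{0,\dots,m\}\setminus\{i\})$ performs $v_i\leftarrow v_i-\theta v_p$. In both cases the other contents are unchanged.

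By clearing, adding and copying in two scratch registers, we can form $\theta^kv_p$ for any $k\ge0$. So we can perform $v_i\leftarrow v_i+\alpha v_p$ for any $\alpha\in\Lambda$ and any two distinct non-scratch registers $i,p\ge1$.

**The program.** Use $d$ registers for the input, $d$ for the output, one for the current neuron, and two for scratch. The first row is $P(0,\emptyset)$, modified so that registers above $d$ read register $0$. This clears them. The following rows compute $g_0$ one neuron at a time. The last row copies the output into registers $1,\dots,d$.

Insert an extra $P(0,\emptyset)$ if needed, so that there are at least two long stages. Let $N$ be the total number of stages, and repeat the rows with period $N$.

Every nonzero weight $w_{nk}$ has $n-k\le2m+2\le N-2$, so all starred weights vanish. Theorem B.1(2) gives additive networks with properties 1 and 2.

**The coordinates.** The wall coordinates are the last $N-1$ values of $z$, which include all registers of the last row. Replace $Z_1,\dots,Z_d$ by their contents $v_1,\dots,v_d$. Let $q$ be $\mu$ times the remaining coordinates, for a constant $\mu>0$. This is an invertible linear change of variables.

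In the limit (7), the registers of the first row depend only on $v$. Hence so do all the values $z_2,\dots,z_N$, which are the new wall coordinates. The limiting half-turn map is therefore
$$(v,q)\mapsto(g_0(v),\ \mu\Psi(v))$$
for a smooth map $\Psi$ that does not depend on $\mu$.

Choose $\mu$ so that $\mu\Psi$ has $C^1$ norm below $\varepsilon/3$ on $\Omega$. Then choose $\lambda$ so that $H$ is within $\varepsilon/3$ of its limit on the compact set $\Omega\times[-1,1]^{N-1-d}$. This proves property 3. ∎

## Appendix E. Proof of Corollary 5.3

**Many limit cycles.** Take $d=1$, and let $g$ equal $j$ near $[j-\frac14,j+\frac14]$ for $j=1,\dots,k$. Apply Theorem 5.2 on the union of these intervals with $\varepsilon<1/4$. Then $H$ is a contraction of each box $[j-\frac14,j+\frac14]\times[-1,1]^{N-2}$ into its interior. This gives $k$ distinct stable fixed points of $R$.

**Chaos.** Take $d=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega=\{\frac12\le|v|\le2\}$, and let $g(v)=(v/|v|)^2$ near $\Omega$. Put $U=\Omega\times[-1,1]^{N-3}$. For small $\varepsilon$ we have $H(U)\subset\operatorname{int}U$.

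For a tangent vector $\xi$ at a point of $U$, let $\omega(\xi)$ be the derivative of $\arg v$ along $\xi$. Note that $|\omega(\xi)|\le3\|\xi\|$. The map $g$ doubles the argument and takes values on the unit circle. Therefore
$$\|DH\,\xi\|\le2|\omega(\xi)|+\varepsilon\|\xi\|,\qquad|\omega(DH\,\xi)-2\omega(\xi)|\le C\varepsilon\|\xi\|,$$
where $C$ is an absolute constant.

Consider the cone $\|\xi\|\le2|\omega(\xi)|$. At every point it contains the vector $(\mathrm iv,0)$. For $\xi$ in this cone and $\varepsilon$ small,
$$|\omega(DH\,\xi)|\ge\tfrac32|\omega(\xi)|,\qquad\|DH\,\xi\|\le3|\omega(\xi)|\le2|\omega(DH\,\xi)|.$$
So the cone is invariant, and iterating gives $\|DH^m\|\ge\frac16(3/2)^m$ on $U$.

**Persistence.** Both arguments use only $C^1$ bounds for $H$ on a compact set. All crossings are transversal, so $H$ depends continuously in $C^1$ on $W$ and on the rates.

Now replace $\operatorname{sign}x$ by $\tanh\beta x$, which preserves the odd symmetry. The unperturbed half-turn trajectories from our compact set form a compact family, and they cross one threshold at a time. So there is a $\delta>0$ with the following property. Whenever $|x_i|\le\delta$ along one of them, we have $|\dot x_i|\ge\delta$ and $|x_j|\ge2\delta$ for all $j\ne i$.

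Outside these slabs, the vector fields converge in $C^1$ as $\beta\to\infty$. Inside the slab $|x_i|\le\delta$, use $x_i$ as the independent variable:
$$\frac{dx_j}{dx_i}=\frac{\sum_lW_{jl}\tanh\beta x_l-\gamma_jx_j}{\sum_{l\ne i}W_{il}\tanh\beta x_l-\gamma_ix_i},\qquad j\ne i.$$
Because $W_{ii}=0$, the denominator converges uniformly and stays away from zero near these trajectories. The right side and its derivatives in $(x_j)_{j\ne i}$ are uniformly bounded. For each $x_i\ne0$ they converge, uniformly in the other coordinates.

Apply dominated convergence and Gronwall's inequality to this equation and to its variational equation. The passage maps through the slabs then converge in $C^1$. Hence the half-turn maps converge in $C^1$, and both properties hold for large $\beta$. ∎
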